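# A sharp spectral threshold for accelerating incremental gradient methods by variable scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines when variable scaling can make a cyclic incremental gradient method converge faster than polynomially. The scaling matrix is symmetric, is frozen during each epoch, and has eigenvalues in $[1/\chi,\chi]$. The objective is a convex finite sum that satisfies a standard growth condition and is smooth near its minimizer, where its Hessian $H$ is positive definite. The threshold is $\chi^2=\Gamma(H)$, the largest ratio separating an eigenvalue of $H$ from its nearest neighbor. Below it, there is a quadratic sum on which no scaling matrices and no sufficiently small step-sizes beat a fixed power of $1/t$ after $t$ epochs. Above it, a schedule computed from $H$ and $\chi$ alone gives errors smaller than every power of $1/t$ along a predetermined subsequence of epochs. In even dimension and for large enough $\chi$, bounds on the spectrum of $H$ suffice to beat $1/t$ along a subsequence.

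**Keywords** Incremental gradient · Variable metric · Majorization-minimization · Lower bounds · Invariant cones

## 1 Introduction

This work studies how much speed an incremental gradient method can gain from its scaling matrices. Camellini, Chouzenoux, Franchini, Pesquet and Porta [3] train Weston-Watkins support vector machines with an incremental Majorization-Minimization (MM) algorithm. It visits fixed blocks of data in cyclic order, and scales each block gradient by a curvature matrix that is updated once per epoch. Their analysis covers a more general scheme, in which this matrix may be any symmetric matrix with eigenvalues in $[1/\chi,\chi]$. It proves convergence for every $\chi$, without a rate.

Each epoch of an incremental method introduces a bias. Without scaling, this bias limits the distance to the minimizer to the order $1/t$, even for quadratic sums. One might expect bounded positive definite scaling to change only the constant. However, a product of positive definite matrices can be a negative multiple of the identity. The scaling can therefore reverse the accumulated bias, so that later epochs cancel it. We locate the value of $\chi$ at which this cancellation becomes possible to all orders.

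**Contributions.** Let $H$ be the Hessian at the minimizer. The ratio $\Gamma(H)$ and the class of problems are defined in Section 2.

*(i)* If the two largest eigenvalues of $H$ have ratio at least $\chi^2$, we prove an $\Omega(1/t)$ lower bound at every epoch. Given a bound on the step-sizes, one quadratic problem serves for all scaling matrices, even those chosen with full knowledge of the problem (Theorem 1).

*(ii)* If $\chi^2<\Gamma(H)$, we prove a polynomial lower bound for small or diminishing step-sizes (Theorem 2).

*(iii)* If $\chi^2>\Gamma(H)$, we construct one schedule, depending only on $H$ and $\chi$, whose error is $O(T_j^{-p})$ for every $p$. Here $T_j$ are predetermined epochs with $T_{j+1}/T_j\to1$ (Theorem 3). The restriction to a subsequence cannot be removed (Proposition 2).

*(iv)* If the dimension $d$ is even and only an interval $[\underline\lambda,\overline\lambda]$ containing the spectrum is known, we obtain the rate $O(t^{-1-\epsilon})$ along a subsequence whenever $\chi^2>(\overline\lambda/\underline\lambda)^{d-1}$ (Theorem 4). This condition is sharp for $d=2$.

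**Related works.** For scalar step-sizes, Gürbüzbalaban, Ozdaglar and Parrilo [6] proved the rate $O(1/t)$ and a matching lower bound at infinitely many epochs, building on an example of Luo [10]. Safran and Shamir [12] proved the lower bound at a prescribed epoch for constant step-sizes. Cha, Lee and Yun [4] treated arbitrary block orders and weighted averages. The problem in Theorem 1 is a matrix version of the examples in [6, 10, 12], whose proofs rely on scalar recursions. Faster rates are known for specially chosen block orders in dimension one [11], and for methods that store or accumulate gradients. Here the order is fixed, no gradient is stored, and no average is taken.

Several of our tools have earlier sources. Products of positive definite matrices were characterized by Ballantine [1]. Quadratic cones are a standard way of separating invariant subspaces [5]. The recursion in Section 4.2 is modeled on composition methods [13] and, more closely, on the stretched and concatenated quantum control sequences of Khodjasteh, Lidar and Viola [9]. The sign change in Section 4.3 is an analogue of the one found by Herzberg and Longuet-Higgins [8].

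Section 2 states the setting. Section 3 proves the lower bounds, and Section 4 constructs the accelerated schedules. Section 5 compares them with the incremental MM algorithm on a Weston-Watkins problem. Section 6 concludes.

## 2 Problem formulation

### 2.1 The incremental scaled gradient scheme

We minimize $\Phi=\sum_{i=1}^m\Phi_i$ over $\mathbb R^d$ with the following method, which is Algorithm 3 of [3].

> **Algorithm 1** Incremental scaled gradient
>
> For $t=0,1,\dots$, set $\omega^{(t,0)}=\theta^{(t)}$, compute
> $$\omega^{(t,i)}=\omega^{(t,i-1)}-\gamma_tA_t^{-1}\nabla\Phi_i(\omega^{(t,i-1)}),\qquad i=1,\dots,m,$$
> and set $\theta^{(t+1)}=\omega^{(t,m)}$.

**Definition 1.** Let $\chi\ge1$. A *$\chi$-schedule* is a sequence $(\gamma_t,A_t)_{t\in\mathbb N}$ with $\gamma_t>0$ and $A_t$ symmetric with eigenvalues in $[1/\chi,\chi]$. It is *diminishing* if $\sum_t\gamma_t=+\infty$ and $\sum_t\gamma_t^2<+\infty$.

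We write $P_t=\gamma_tA_t^{-1}$. These matrices range over the set $\mathcal P_\chi$ of symmetric positive definite matrices with condition number at most $\chi^2$. When we specify an epoch by $P\in\mathcal P_\chi$, its step-size is $(\lambda_{\min}(P)\lambda_{\max}(P))^{1/2}$.

### 2.2 The class of problems

Let $H$ be symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. With the conventions $\lambda_0=0$ and $\lambda_{d+1}=+\infty$, set
$$\Gamma(H)=\max_{1\le l\le d}\ \min\Big\{\frac{\lambda_l}{\lambda_{l-1}},\frac{\lambda_{l+1}}{\lambda_l}\Big\}.$$
Thus $\Gamma(H)=+\infty$ if $d=1$, and $\lambda_d/\lambda_{d-1}\le\Gamma(H)\le\lambda_d/\lambda_1$ if $d\ge2$.

**Definition 2.** The class $\mathcal F(H)$ consists of the finite sums, with any number of blocks, such that:

1. each $\Phi_i$ has a Lipschitz gradient, and $\Phi$ is convex with a minimizer $\hat\theta$;
2. each $\Phi_i$ is $C^\infty$ near $\hat\theta$, and $\nabla^2\Phi(\hat\theta)=H$;
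3. $\|\nabla\Phi_i\|\le C+D\|\nabla\Phi\|$ on $\mathbb R^d$, for some constants $C,D$ and all $i$.

**Proposition 1.** *For a problem in $\mathcal F(H)$ and a diminishing $\chi$-schedule, $\theta^{(t)}\to\hat\theta$ from every initial point.*

*Proof.* Theorem 0.2 of [3], which extends [2], applies to diminishing $\chi$-schedules under Lipschitz gradients and condition 3. It states that either $\Phi(\theta^{(t)})\to-\infty$ or $\nabla\Phi(\theta^{(t)})\to0$. The first case is excluded here. Since $\Phi$ is convex and $H$ is positive definite, $\|\nabla\Phi\|$ is bounded away from zero outside each neighborhood of $\hat\theta$. □

**Remark 1.** Condition 3 follows from condition 1 when $\Phi$ is strongly convex. The class also contains the Weston-Watkins objective of [3] with logistic loss, hyperbolic potential and positive ridge weight, restricted to biases that sum to zero, provided every class occurs in the data. On this subspace the objective is coercive with a positive definite Hessian, and condition 3 is checked in [3, Remark 4].

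Translations and orthogonal changes of variables preserve the setting. From now on we therefore take $\hat\theta=0$. Except in Sections 4.3 and 5, we also take $H=\mathrm{Diag}(\lambda_1,\dots,\lambda_d)$ in the canonical basis $(e_l)$. We write $\|x\|_H^2=x^\top Hx$.

## 3 Lower bounds

### 3.1 An isolated largest eigenvalue

Let $m$ be even, let $e=e_d$, and consider
$$\Phi_i(\theta)=\tfrac1{2m}\|\theta+e\|_H^2\quad(i\le m/2),\qquad \Phi_i(\theta)=\tfrac1{2m}\|\theta-e\|_H^2\quad(i>m/2).\tag{1}$$
Set $Z_t=P_tH$ and $G_t=(I-Z_t/m)^{m/2}$. The first half of an epoch multiplies $\omega+e$ by $G_t$, and the second half multiplies $\omega-e$ by $G_t$. Hence
$$\theta^{(t+1)}=G_t^2\theta^{(t)}+(I-G_t)^2e.\tag{2}$$

**Theorem 1.** *Assume $\lambda_d\ge\chi^2\lambda_{d-1}$. Consider problem (1) with $\theta^{(0)}=e$. There is $c>0$, depending only on $H,\chi,m$, such that every $\chi$-schedule with $\sup_t\gamma_t\le m/(2\chi\lambda_d)$ satisfies*
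$$(\forall t\in\mathbb N)\qquad\|\theta^{(t)}-\hat\theta\|\ge\frac c{t+1}.$$

*Proof.* Let $\alpha=\arctan\chi$, and let $\mathcal C$ be the closed convex cone of vectors making an angle at most $\alpha$ with $e$. By assumption, $H$ maps $\mathcal C$ to vectors making an angle at most $\arctan(1/\chi)=\pi/2-\alpha$ with $e$.

If $M$ is symmetric with eigenvalues in $[1/\chi,\chi]$, then $(M-I/\chi)(\chi I-M)$ is positive semidefinite. This gives the Kantorovich inequality
$$(\chi+1/\chi)\,x^\top Mx\ge\|Mx\|^2+\|x\|^2\ge2\|x\|\|Mx\|.$$
Since $2\chi/(1+\chi^2)=\cos(2\alpha-\pi/2)$, the matrix $M$ turns a vector by at most $2\alpha-\pi/2$. Therefore $MH\mathcal C\subset\mathcal C$. Being invertible, $MH$ also preserves the interior of $\mathcal C$.

Write $x\le_{\mathcal C}y$ if $y-x\in\mathcal C$, and let
$$V(x)=\min\{s: x\le_{\mathcal C}se\}=\langle x,e\rangle+\chi^{-1}\|x-\langle x,e\rangle e\|\le\sqrt2\,\|x\|.$$
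The vectors $(MH)^2e$ form a compact subset of the interior of $\mathcal C$. So there is $c_1>0$ with $4c_1e\le_{\mathcal C}(MH)^2e$ for all such $M$.

Since $\|Z_t/m\|\le1/2$, the matrix $B_t=G_t^{-1}-I$ is a convergent power series in $Z_t$, with nonnegative coefficients and first term $Z_t/2$. It preserves $\mathcal C$ and has norm $O(\gamma_t)$. Thus, for some $C_1$,
$$B_te\le_{\mathcal C}C_1\gamma_te,\qquad c_1\gamma_t^2e\le_{\mathcal C}B_t^2e.$$

Let $V_t=V(\theta^{(t)})$ and $s=V_{t+1}$. Solving (2) backward gives
$$\theta^{(t)}=(I+B_t)^2\theta^{(t+1)}-B_t^2e\ \le_{\mathcal C}\ se+2sB_te-(1-s)B_t^2e.$$
If $s\le0$, this implies $V_t\le0$. As $V_0=1$, all $V_t$ are positive. If $0<s\le1/2$, it implies
$$V_t\le s+2C_1\gamma_ts-\tfrac12c_1\gamma_t^2\le s+C_2s^2,\qquad C_2=2C_1^2/c_1,$$
and so $1/V_t\ge1/s-C_2$. In all cases $1/V_{t+1}\le\max\{2,\,1/V_t+C_2\}$. Hence $1/V_t\le2+C_2t$. □

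### 3.2 An arbitrary isolated eigenvalue

When the isolated eigenvalue lies inside the spectrum, we replace $\mathcal C$ by two quadratic cones. For $0\le l\le d$, split $y=y'+y''$, where $y'$ keeps the first $l$ coordinates, and set
$$q_l(y)=\|y''\|^2-\|y'\|^2=y^\top J_ly.$$
Suppose that a symmetric matrix $Y$ satisfies, for all $y$ and some $\delta>0$,
$$y'^\top Yy'\le(\nu-\delta)\|y'\|^2,\qquad y''^\top Yy''\ge(\nu+\delta)\|y''\|^2.\tag{3}$$
The cross terms in $y^\top J_lYy$ cancel, so
$$y^\top J_lYy=y''^\top Yy''-y'^\top Yy'\ge\nu q_l(y)+\delta\|y\|^2.\tag{4}$$

We also need a problem whose bias points in nearly the same direction for every scaling matrix. Given a unit vector $e$ and an integer $r\ge1$, define
$$u(P)=s^{r+1}e-(sI-\chi^{-2}P)^{r+1}e,\qquad s=e^\top Pe.$$
For $P\in\mathcal P_\chi$, the eigenvalues of $P/s$ lie in $[\chi^{-2},\chi^2]$. Therefore
$$\|u(P)-s^{r+1}e\|\le(1-\chi^{-4})^{r+1}s^{r+1}.\tag{5}$$

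**Lemma 1.** *There are strongly convex quadratics $\Phi_i$ with sum $\frac12\|\theta\|_H^2$ for which an epoch with matrix $P$ is, as $P\to0$, the affine map*
$$\theta\mapsto\big(I-PH+O(\|P\|^2)\big)\theta+u(P)+O(\|P\|^{r+2}).$$
*The Hessians of the blocks can be taken as small as desired.*

*Proof.* Let $\mathcal A$ be the finite-dimensional algebra of real polynomials in two noncommuting variables $a,b$, modulo the terms of degree larger than $r$. The elements $1-a$ and $1-b$ are invertible. Their finite products, including the empty one, span $\mathcal A$.

We claim that there are $z_1,\dots,z_n\in\{a,b\}$ such that
$$R_j=(1-z_1)\cdots(1-z_j),\qquad 0\le j\le n,$$
span $\mathcal A$. Suppose that $R_0,\dots,R_j$ span a proper subspace. Since $R_j$ is invertible, $R_jw$ lies outside this subspace for some product $w$. Appending the factors of $w$ increases the dimension of the span, and repeating this proves the claim.

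Fix $0<\varepsilon<\lambda_1/(2n)$, and substitute $a=\varepsilon P$ and $b=\varepsilon P(I+ee^\top)$. Since $(Pee^\top)^kPe=s^kPe$, the binomial formula gives constants $c_j$ with
$$u(P)=\sum_{j=0}^rc_jP^j(Pee^\top)^{r-j}Pe=F(a,b)Pe,\qquad F=\varepsilon^{-r}\sum_{j=0}^rc_ja^j(b-a)^{r-j}.$$
Write $F=\sum_{j=0}^n\xi_jR_j$ in $\mathcal A$. Comparing constant terms gives $\sum_j\xi_j=0$.

Take $m>n$ and define the blocks as follows.

- For $1\le j\le n$, block $m-j+1$ has Hessian $\varepsilon I$ if $z_j=a$, and $\varepsilon(I+ee^\top)$ if $z_j=b$.
- The first $m-n$ blocks share equally the remainder of $H$, which is positive definite.
- For $0\le j\le n$, block $m-j$ has gradient $-\xi_je$ at the origin. The other blocks have zero gradient there, and all blocks vanish there.

The sum is $\frac12\|\theta\|_H^2$, and the linear part of an epoch is as stated. Its constant part is $\sum_j\xi_jR_j(a,b)Pe=u(P)+O(\|P\|^{r+2})$. The block Hessians are small when $\varepsilon$ is small and $m$ is large. □

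**Theorem 2.** *Assume $\chi^2<\Gamma(H)$. There is an integer $r\ge1$, depending only on $H$ and $\chi$, with the following properties.*

*(i) There are a sum of strongly convex quadratics in $\mathcal F(H)$, an initial point, and constants $\bar\gamma,c>0$ such that every $\chi$-schedule with $\sup_t\gamma_t\le\bar\gamma$ satisfies $\|\theta^{(t)}-\hat\theta\|\ge c(t+1)^{-r}$ for all $t$.*

*(ii) For every diminishing $\chi$-schedule, there are such a sum and an initial point with $\liminf_t t^r\|\theta^{(t)}-\hat\theta\|>0$.*

*Proof.* Choose $l$ with $\lambda_l>\chi^2\lambda_{l-1}$ and $\lambda_{l+1}>\chi^2\lambda_l$.

*Step 1: choice of the problem.* Let $Y_t=H^{1/2}A_t^{-1}H^{1/2}$, so that $H/\chi\preceq Y_t\preceq\chi H$. For each $k\in\{l-1,l\}$ with $1\le k<d$, condition (3) holds at index $k$, with $\nu_k-\delta_k=\chi\lambda_k$ and $\nu_k+\delta_k=\lambda_{k+1}/\chi$.

Fix $\zeta\in(0,1)$, depending only on $H$ and $\chi$, such that $\zeta\|Y_t-\nu_kI\|\le\delta_k/2$ for these $k$. By (4), both matrices $J=J_k\pm\zeta I$ satisfy
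$$y^\top JY_ty\ge\nu_k\,y^\top Jy+\tfrac12\delta_k\|y\|^2.\tag{6}$$
Choose $r\ge1$ with
$$\sqrt{\lambda_d}\,(1-\chi^{-4})^{r+1}<\sqrt{\zeta\lambda_l}.\tag{7}$$

Take the problem of Lemma 1 with $e=e_l$, and start at $\theta^{(0)}=e_l$. In the variables $y_t=H^{1/2}\theta^{(t)}$, an epoch reads
$$y_{t+1}=M_ty_t+f_t,\qquad M_t=I-\gamma_tY_t+O(\gamma_t^2),\qquad f_t=H^{1/2}u(P_t)+O(\gamma_t^{r+2}).$$
Below, $\bar\gamma$ is sufficiently small. No constant depends on the schedule or on the horizon.

*Step 2: a dual trajectory.* Fix a horizon $T$ and consider sequences satisfying $w_t=M_t^\top w_{t+1}$ for $t<T$. By (6), for small $\bar\gamma$,
$$w_t^\top Jw_t\le(1-2\nu_k\gamma_t)\,w_{t+1}^\top Jw_{t+1},\qquad 1-2\nu_k\gamma_t>0.$$
Thus the first of the conditions
$$q_l(w_t)+\zeta\|w_t\|^2\le0,\qquad q_{l-1}(w_t)-\zeta\|w_t\|^2\ge0\tag{8}$$
propagates backward in time, and the second propagates forward. The first is automatic if $l=d$, and the second is automatic if $l=1$.

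Choose a nonzero $w_T\in\mathrm{span}(e_1,\dots,e_l)$ such that $w_0\in\mathrm{span}(e_l,\dots,e_d)$. This is possible because it imposes only $l-1$ linear conditions. The first condition in (8) holds at $T$ and the second at $0$, so both hold for all $t\le T$. Subtracting them gives
$$\langle w_t,e_l\rangle^2\ge\zeta\|w_t\|^2.$$
Moreover $\|w_t-w_{t+1}\|\le C_1\gamma_t\|w_{t+1}\|$ for some $C_1$, and we may assume $C_1\bar\gamma\le\sqrt\zeta/2$. Then no $w_t$ vanishes, and $\langle w_t,e_l\rangle$ has constant sign. We take this sign positive.

*Step 3: accumulation of the bias.* We have $e_l^\top P_te_l\ge\gamma_t/\chi$. By (5) and (7), there is therefore $c_1>0$ such that, for small $\bar\gamma$,
$$\langle w_{t+1},f_t\rangle\ge c_1\gamma_t^{r+1}\|w_{t+1}\|.$$
Let $V_t=\langle w_t,y_t\rangle/\|w_t\|$, so that $V_0\ge\sqrt{\zeta\lambda_l}$. Since $\langle w_{t+1},y_{t+1}\rangle=\langle w_t,y_t\rangle+\langle w_{t+1},f_t\rangle$, all $V_t$ are positive and
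$$V_{t+1}\ge(1-C_1\gamma_t)V_t+c_1\gamma_t^{r+1}.$$
If $V_{t+1}<V_t$, then $\gamma_t\le C_2V_t^{1/r}$ with $C_2=(C_1/c_1)^{1/r}$. In that case
$$V_{t+1}^{-1/r}\le(1+2C_1\gamma_t)V_t^{-1/r}\le V_t^{-1/r}+2C_1C_2.$$
It follows that $\|y_T\|\ge V_T\ge(V_0^{-1/r}+2C_1C_2T)^{-r}$, which proves (i).

For (ii), take the block Hessians in Lemma 1 of norm less than $1/(\chi\sup_t\gamma_t)$. Every epoch is then an affine bijection. Choose $t_0$ such that $\gamma_t\le\bar\gamma$ for $t\ge t_0$, and choose $\theta^{(0)}$ such that $\theta^{(t_0)}=e_l$. Then apply (i) from epoch $t_0$. □

### 3.3 A limit that holds for every $\chi$

No predetermined diminishing schedule can guarantee an error $o(1/t)$ along the whole sequence.

**Proposition 2.** *Let $H$ and $\chi$ be arbitrary. Fix a diminishing $\chi$-schedule and an even $m\ge2\chi\lambda_d\sup_t\gamma_t$. For problem (1), at most one initial point gives $\|\theta^{(t)}-\hat\theta\|=o(1/t)$.*

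*Proof.* We have $(I-G_t)^2=Z_t^2/4+O(\gamma_t^3)$ and
$$\langle e,Z_t^2e\rangle=\lambda_d\|P_te\|_H^2\ge\lambda_1\lambda_d\gamma_t^2/\chi^2.$$
By (2), there are positive constants such that, for large $t$,
$$\langle e,\theta^{(t+1)}-\theta^{(t)}\rangle\ge2c\gamma_t^2-C\gamma_t\|\theta^{(t)}\|\ge c\gamma_t^2-C'\|\theta^{(t)}\|^2.$$
Suppose that one trajectory is $o(1/t)$. Summation gives $\sum_{s\ge t}\gamma_s^2=o(1/t)$. By Cauchy-Schwarz, $\sum_{t\le s<2t}\gamma_s\to0$, and hence $\sum_{s<t}\gamma_s=o(\ln t)$.

The difference with any other trajectory is multiplied by $G_t^2$ at epoch $t$, and $\|G_t^{-2}\|\le e^{O(\gamma_t)}$. This difference has norm at least $t^{-o(1)}$, so the other trajectory is not $o(1/t)$. □

## 4 Accelerated schedules

### 4.1 Patterns

**Definition 3.** A *pattern* is a nonempty finite list $S=((X_1,a_1),\dots,(X_n,a_n))$, with $X_j\in\mathcal P_\chi$ and positive integers $a_j$. To *run $S$ at resolution $N$* is to perform $a_jN$ epochs with $P=X_j/(a_jN)$, successively for $j=1,\dots,n$. We denote the resulting map by $\Psi_{S,N}$, and set
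$$|S|=\sum_ja_j,\qquad\Pi_S=\exp(-X_nH)\cdots\exp(-X_1H).$$

Each $X_jH$ is self-adjoint and positive definite for the inner product of $\|\cdot\|_H$. Thus $\|\Pi_S\|_H<1$ in the induced operator norm.

**Proposition 3.** *For every pattern $S$ and every problem in $\mathcal F(H)$, there are vectors $v_k(S)$ such that, for each $p$ and as $(x,1/N)\to0$,*
$$\Psi_{S,N}(0)=\sum_{k=1}^pv_k(S)N^{-k}+O(N^{-p-1}),\tag{9}$$
$$\Psi_{S,N}(x)=\Psi_{S,N}(0)+\Pi_Sx+O\big(\|x\|^2+\|x\|/N\big).\tag{10}$$

This is a form of the classical error expansion for one-step methods [7, Section II.8]. A proof is given in the Appendix.

We say that $S$ has *order $k$* if $v_1(S)=\dots=v_{k-1}(S)=0$ for every problem in $\mathcal F(H)$. Every pattern has order 1.

Let $SS'$ denote $S$ followed by $S'$. The *refinement* $S^{[a]}$ is obtained by multiplying all $a_j$ by a positive integer $a$, so that $\Psi_{S^{[a]},N}=\Psi_{S,aN}$ and $\Pi_{S^{[a]}}=\Pi_S$. By Proposition 3, if $S$ and $S'$ have order $k$, then so do $SS'$ and $S^{[a]}$, and
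$$v_k(SS')=\Pi_{S'}v_k(S)+v_k(S'),\qquad v_k(S^{[a]})=a^{-k}v_k(S).\tag{11}$$

### 4.2 Known Hessian

The first lemma reverses one coordinate of the error.

**Lemma 2.** *Assume $\chi^2>\Gamma(H)$. For each $l$, there is a pattern $S$ such that $\Pi_S$ is diagonal with rational entries and $(\Pi_S)_{ll}<0$.*

*Proof.* There is a neighbor $l'=l\pm1$ such that $H_0=\mathrm{Diag}(\lambda_l,\lambda_{l'})$ has condition number less than $\chi^2$. Given a symmetric positive definite $2\times2$ matrix $B$, define
$$X=H_0^{-1/2}(\tau I-\ln B)H_0^{-1/2}\ \oplus\ (\tau/\lambda_l)I,$$
where the first block acts on the coordinates $l,l'$. As $\tau\to\infty$, $X/\tau$ tends to $H_0^{-1}\oplus\lambda_l^{-1}I$. Hence $X\in\mathcal P_\chi$ for large $\tau$. The matrix $\exp(-XH)$ is the direct sum of $e^{-\tau}H_0^{-1/2}BH_0^{1/2}$ and a diagonal matrix.

The three factors in
$$\begin{pmatrix}43&-17\\-17&7\end{pmatrix}\begin{pmatrix}2&5\\5&13\end{pmatrix}\begin{pmatrix}6&0\\0&1\end{pmatrix}=6\begin{pmatrix}1&-1\\1&1\end{pmatrix}$$
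are positive definite, and the fourth power of the product is $-5184\,I$. Twelve pairs $(X,1)$ therefore give a diagonal $\Pi_S$ with negative entries at $l$ and $l'$.

Since $\chi>1$, every diagonal $X$ near $I$ belongs to $\mathcal P_\chi$. Appending $(X,1)$ multiplies the $j$-th entry of $\Pi_S$ by $\exp(-X_{jj}\lambda_j)$. A suitable choice of $X$ makes all entries rational. □

The second lemma allows exact cancellation with whole numbers of epochs.

**Lemma 3.** *For every rational $\sigma>0$ and integer $k\ge1$, there are an even $n$ and positive integers $a_0,\dots,a_n$ with $\sum_{j=0}^n(-\sigma)^ja_j^{-k}=0$.*

*Proof.* By homogeneity, it suffices to find positive rationals $y_j$ with $\sum_j(-\sigma)^jy_j^k=0$. Choose positive integers $z_0,\dots,z_{2k-1}$ such that $\sum_{j<2k}(-\sigma)^jz_j^k=-b$ for a positive integer $b$. To do so, take $z_1$ large and then multiply all $z_j$ by a common integer.

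Let $n=2kb^{k-1}$. Set $y_{2ki+j}=\sigma^{-2i}z_j$ for $0\le i<b^{k-1}$ and $0\le j<2k$, and set $y_n=\sigma^{-n/k}b$. Each of the $b^{k-1}$ groups contributes $-b$, and the last term contributes $b^k$. □

**Proposition 4.** *Assume $\chi^2>\Gamma(H)$. There are finite nonempty families $\mathcal S_1,\mathcal S_2,\dots$ of patterns, depending only on $H$ and $\chi$, such that the members of $\mathcal S_k$ have order $k$. Each member of $\mathcal S_{k+1}$ is a concatenation of refinements of members of $\mathcal S_k$.*

*Proof.* We maintain a family $(U_1,\dots,U_d)$ in which each $\Pi_{U_l}$ is diagonal and rational, with $(\Pi_{U_l})_{ll}<0$. Lemma 2 provides $\mathcal S_1$.

Suppose that the family has order $k$. For $l=1,\dots,d$ in turn, we replace every member $U$ by a pattern $U'$ for which the $l$-th coordinate of $v_k(U')$ vanishes.

If $(\Pi_U)_{ll}=-\sigma<0$, take the integers of Lemma 3 and set
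$$U'=U^{[a_n]}U^{[a_{n-1}]}\cdots U^{[a_0]}.$$
By (11),
$$v_k(U')_l=\sum_{j=0}^n(-\sigma)^ja_j^{-k}\,v_k(U)_l=0.$$
Since $n$ is even, $\Pi_{U'}=\Pi_U^{n+1}$ has the same signs as $\Pi_U$. This case applies to $U_l$. Call the resulting pattern $W$.

If $(\Pi_U)_{ll}>0$, apply Lemma 3 with $-\sigma=(\Pi_U\Pi_W)_{ll}$ and set
$$U'=U^{[a_n]}\,W\,U^{[a_{n-1}]}\,W\cdots W\,U^{[a_0]}.$$
Because $v_k(W)_l=0$, the same sum gives $v_k(U')_l=0$. Again $\Pi_{U'}=\Pi_U^{n+1}\Pi_W^n$ has the signs of $\Pi_U$.

All the matrices $\Pi_U$ are diagonal. So a coordinate of $v_k$ that vanishes for the whole family still vanishes after these replacements. No choice depends on the problem. After $d$ rounds the family has order $k+1$. □

**Theorem 3.** *Assume $\chi^2>\Gamma(H)$. There are a diminishing $\chi$-schedule and epochs $T_1<T_2<\cdots$ with $T_{j+1}/T_j\to1$, depending only on $H$ and $\chi$, with the following property. For every problem in $\mathcal F(H)$, every initial point and every $p>0$,*
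$$\|\theta^{(T_j)}-\hat\theta\|=O(T_j^{-p}).$$
*The implied constant may depend on $p$, the problem and the initial point. The schedule can also be chosen with all step-sizes below any prescribed positive bound.*

*Proof.* Pick $S_k\in\mathcal S_k$. Choose $k(j)\to\infty$ slowly enough that $|S_{k(j)}|\le|S_1|\sqrt j$. Stage $j\ge1$ runs $S_{k(j)}$ at resolution $N_0j^2$, and $T_j$ is the number of epochs completed at its end. Here $N_0$ is a fixed positive integer.

All matrices $X$ that occur belong to the finite set used in $\mathcal S_1$, so a large $N_0$ makes all step-sizes small. Each pair $(X,a)$ in stage $j$ contributes at least a positive constant to $\sum\gamma_t$, and $O(j^{-2})$ to $\sum\gamma_t^2$. The stage contains $O(\sqrt j)$ pairs, so the schedule is diminishing.

Stage $j$ lasts at least $j^2$ and at most $O(j^{5/2})$ epochs. Hence $j^3/3\le T_j=O(j^{7/2})$ and $T_{j+1}/T_j\to1$.

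Fix a problem, an initial point and an integer $k$. By Proposition 1, $\theta^{(t)}\to0$. For large $j$, stage $j$ is a succession of runs of members of the finite family $\mathcal S_k$, at resolutions at least $j^2$. By (9) and (10), there are $\varrho<1$ and $C$ such that, for large $j$, each of these runs takes its starting point $x$ to a point $x_+$ with
$$\|x_+\|_H\le\varrho\|x\|_H+Cj^{-2k}.$$
Consequently
$$\|\theta^{(T_j)}\|_H\le\varrho\|\theta^{(T_{j-1})}\|_H+\frac{C}{1-\varrho}\,j^{-2k}.$$
This gives $\|\theta^{(T_j)}\|=O(j^{-2k})=O(T_j^{-4k/7})$, and $k$ is arbitrary. □

**Remark 2.** Let $d\ge2$, and consider all Hessians with condition number at most $\kappa$. If $\chi^2>\kappa$, Theorem 3 applies to each of them. If $\chi^2\le\kappa$, Theorem 1 applies to $\mathrm{Diag}(1,\dots,1,\kappa)$, and its rate $1/t$ is already attained without scaling [6]. For an individual Hessian the threshold can be far below the condition number. For example, $\Gamma(\mathrm{Diag}(1,1,\kappa,\kappa))=1$.

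### 4.3 Unknown Hessian

Lemma 2 uses the exact value of $H$. A slow half-turn of the scaling matrix reverses the error for a whole set of Hessians at once. Let $0<\underline\lambda\le\overline\lambda$, and let $\mathcal H$ be the set of symmetric matrices with spectrum in $[\underline\lambda,\overline\lambda]$.

**Lemma 4.** *Let $d$ be even and $\chi^2>(\overline\lambda/\underline\lambda)^{d-1}$. There is a pattern $S$ such that, for every $H\in\mathcal H$, the matrix $\Pi_S$ has $d$ distinct eigenvalues in $(-1,0)$.*

*Proof.* Choose $K>\overline\lambda/\underline\lambda$ with $K^{d-1}\le\chi^2$, and let $D=\mathrm{Diag}(1,K,\dots,K^{d-1})$. Let $R$ be block diagonal, with $d/2$ plane rotations of angle $\pi/n$, so that $R^n=-I$. The pattern consists of the pairs $(R^jDR^{-j},1)$ for $j=0,\dots,n-1$. Multiplying the exponentials gives
$$\Pi_S=-D^{1/2}GD^{-1/2},\qquad G=Be^{-Y_{n-1}}\cdots Be^{-Y_0},$$
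where $B=D^{-1/2}R^{-1}D^{1/2}$ and $Y_j=D^{1/2}R^{-j}HR^jD^{1/2}$.

Each $Y_j$ belongs to the compact convex set $\mathcal Y=\{Y:\underline\lambda D\preceq Y\preceq\overline\lambda D\}$. For $1\le l<d$, every $Y\in\mathcal Y$ satisfies (3) with $\nu_l=(\overline\lambda K^{l-1}+\underline\lambda K^l)/2$. By (4), the function $s\mapsto e^{2\nu_ls}q_l(e^{-sY}y)$ is strictly decreasing when $y\ne0$.

By compactness, there is a ball of invertible matrices $B'$ around $I$ such that
$$q_l(B'e^{-Y}y)<e^{-2\nu_l}q_l(y)\qquad(y\ne0,\ Y\in\mathcal Y,\ 1\le l<d).$$
Take $n$ so large that $B$ lies in this ball. Then $q_l(Gy)<e^{-2n\nu_l}q_l(y)$ for $y\neq0$. Adding real and imaginary parts extends this inequality to complex $y$. Hence $G$ has no eigenvalue on any of the circles $|z|=e^{-n\nu_l}$.

The same holds while $B$ is moved linearly to $I$ and each $Y_j$ to $\underline\lambda D$. At the end of this deformation the eigenvalues are $\exp(-n\underline\lambda K^{l-1})$, one in each of the $d$ regions delimited by the circles. Each region therefore contains exactly one eigenvalue throughout. This eigenvalue is real by conjugation symmetry, and it never vanishes, so it stays positive.

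Thus $\Pi_S$ has $d$ distinct negative eigenvalues. Their moduli are less than one because $\|\Pi_S\|_H<1$. □

**Theorem 4.** *Let $d$ be even and $\chi^2>(\overline\lambda/\underline\lambda)^{d-1}$. There are a diminishing $\chi$-schedule, a number $\epsilon>0$ and epochs $T_n=\Theta(8^n)$, depending only on $d,\underline\lambda,\overline\lambda,\chi$, such that*
$$\|\theta^{(T_n)}-\hat\theta\|=O(T_n^{-1-\epsilon})$$
*for every $H\in\mathcal H$, every problem in $\mathcal F(H)$ and every initial point. For $d=2$, the condition on $\chi$ is also necessary.*

*Proof.* Take $S$ from Lemma 4 and write $\Pi=\Pi_S$. By compactness of $\mathcal H$, the spectral radius of $I+\Pi$ is at most some $r_0\in[1/2,1)$ independent of $H$. Since $\Pi$ is diagonalizable, $\|(I+\Pi)^n\|=O(r_0^n)$.

Stage $n\ge1$ runs $S$ successively at the resolutions
$$N_{n,j}=\Big\lceil 8^n\Big/\binom nj\Big\rceil\ge4^n,\qquad j=0,\dots,n.$$
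It lasts $\Theta(8^n)$ epochs, since $\sum_j\binom nj^{-1}$ is bounded. It contributes $\Theta(n)$ to $\sum\gamma_t$ and $O(n4^{-n})$ to $\sum\gamma_t^2$. The schedule is therefore diminishing, and $\theta^{(t)}\to0$. Let $T_n$ mark the end of stage $n$, and set $E_n=\|\theta^{(T_n)}\|_H$.

By Proposition 3, a run at resolution $N$ maps $x$ to
$$x_+=\Pi x+v_1(S)/N+O(\|x\|^2+N^{-2}).$$
In stage $n$, for large $n$, this gives $\|x_+\|_H\le\varrho\|x\|_H+O(4^{-n})$ with $\varrho<1$. Thus $E_n\le\varrho^{n+1}E_{n-1}+O(4^{-n})$, and every run of stage $n$ starts at a point of norm $O(4^{-n})$.

Since $1/N_{n,j}=\binom nj8^{-n}+O(16^{-n})$, the $j$-th run satisfies
$$x_+=\Pi x+\binom nj8^{-n}v_1(S)+O(16^{-n}).$$
Composing the runs of the stage yields
$$\theta^{(T_n)}=\Pi^{n+1}\theta^{(T_{n-1})}+8^{-n}(I+\Pi)^nv_1(S)+O(16^{-n}).$$
Therefore $E_n\le\varrho^{n+1}E_{n-1}+O((r_0/8)^n)$, and so $E_n=O((r_0/8)^n)$. This proves the rate with $\epsilon=\log_8(1/r_0)$.

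If $d=2$ and $\chi^2\le\overline\lambda/\underline\lambda$, apply Theorem 1 to $H=\mathrm{Diag}(\underline\lambda,\overline\lambda)$, with $m$ large enough for the given schedule. □

## 5 Application to a Weston-Watkins problem

Consider the objective of [3] with two classes, one feature, the squared hinge loss $\rho(v)=\max\{1-v,0\}^2$, and only the ridge penalty $\frac\eta2\|w\|^2$, where $\eta>0$. Write a sample as (feature, class). The two blocks are
$$\mathcal D_1=\{(1,2),(-1,1)\},\qquad\mathcal D_2=\{(1,1),(-1,2)\}.$$

At zero bias, both block gradients have zero bias components. The MM matrix of [3] does not couple weights and biases, because the features sum to zero. We may therefore keep the biases at zero and work with $w\in\mathbb R^2$. With $z=(1,-1)^\top$,
$$\Phi_1(w)=2\rho(-z^\top w)+\tfrac\eta4\|w\|^2,\qquad\Phi_2(w)=2\rho(z^\top w)+\tfrac\eta4\|w\|^2.$$
This problem is strongly convex, has minimizer $0$, and belongs to $\mathcal F(H)$ for $H=8zz^\top+\eta I$. The MM matrix on the weights is exactly $H$.

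Let $\bar w=8z/(16+\eta)$. On the strip $|z^\top w|\le1$, which contains $\pm\bar w$, the blocks equal $\frac14\|w\pm\bar w\|_H^2$ up to constants. Start the incremental MM algorithm at $\bar w$, with any step-sizes in $(0,2]$. Its iterates stay in the segment $[-\bar w,\bar w]$, and $w^{(t)}=s_t\bar w$ with
$$s_{t+1}=(1-\gamma_t/2)^2s_t+\gamma_t^2/4\ge\frac{s_t}{1+s_t}.$$
Hence $\|w^{(t)}\|\ge\|\bar w\|/(t+1)$ at every epoch, although the scaling matrix is the exact Hessian.

In the variable $H^{1/2}w$, the Hessian is the identity, for which $\Gamma=1$. Theorem 3 thus applies for every $\chi>1$. It provides diminishing step-sizes in $(0,2]$ and matrices with $H/\chi\preceq A_t\preceq\chi H$ such that $\|w^{(T_j)}\|=O(T_j^{-p})$ for every $p$. On this dataset, an arbitrarily small relative variation of the MM matrix removes the $1/t$ barrier at the epochs $T_j$.

## 6 Conclusions

The eigenvalue bound $\chi$ plays no role in the convergence theorem of [3], but it governs the attainable rate. For diminishing schedules built from the Hessian, a superpolynomial rate along a subsequence can be guaranteed on $\mathcal F(H)$ when $\chi^2>\Gamma(H)$, and cannot when $\chi^2<\Gamma(H)$. The constructions are asymptotic and their constants are very large. They describe the limits of the scheme and are not proposed as practical training methods.

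Two questions remain open. The equality case $\chi^2=\Gamma(H)$ is settled here only when the largest eigenvalue attains $\Gamma(H)$. For an unknown Hessian, we have determined the threshold for beating $1/t$ only in dimension two.

## Appendix: Proof of Proposition 3

Consider one pair $(X,a)$ and set $h=1/(aN)$. An epoch with $P=hX$ has the form $x\mapsto x+hF(x,h)$, where $F$ is $C^\infty$ near $(0,0)$ and $F(x,0)=-X\nabla\Phi(x)$. In particular $F(0,0)=0$ and $D_xF(0,0)=-XH$.

**(i) Linearization.** Since $F(x,h)=O(\|x\|+h)$, the discrete Gronwall inequality shows that the $1/h$ iterates starting at $x$ remain $O(\|x\|+h)$. The Jacobian of each epoch is then $I-hXH+hO(\|x\|+h)$. The product of these Jacobians is $\exp(-XH)+O(\|x\|+h)$.

Applying the chain rule over the pairs of $S$ gives $D\Psi_{S,N}(x)=\Pi_S+O(\|x\|+1/N)$. Integration from $0$ to $x$ proves (10).

**(ii) Expansion.** Suppose that the point at which the pair starts has the form $\sum_{k=1}^ph^ku_k+O(h^{p+1})$. Let $y(s,h)=\sum_{k=1}^ph^ky_k(s)$, and expand the defect
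$$y(s+h,h)-y(s,h)-hF(y(s,h),h)$$
in powers of $h$. The terms of degree 0 and 1 vanish. For $1\le k\le p$, the coefficient of $h^{k+1}$ is $y_k'+XHy_k-g_k$, where $g_k$ is a smooth function determined by $y_1,\dots,y_{k-1}$.

Solve successively the linear equations $y_k'+XHy_k=g_k$ with $y_k(0)=u_k$. The defect is then $O(h^{p+2})$, uniformly for $s\in[0,1]$. An epoch is $(1+O(h))$-Lipschitz near the origin. Hence the point reached after $1/h$ epochs is
$$\sum_{k=1}^ph^ky_k(1)+O(h^{p+1}).$$
Each pair thus preserves the existence of an expansion in powers of $1/N$ without constant term. Starting from $0$ and applying this to each pair of $S$ proves (9). By uniqueness of asymptotic expansions, the coefficients do not depend on $p$. □
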